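# SHARP RATES FOR LAVRENTIEV REGULARIZATION OF MONOTONE OPERATORS SATISFYING AN AUTONOMOUS DIFFERENTIAL EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lavrentiev regularization, under a source condition at the initial guess $x_0$, for operators that are monotone on a ball and satisfy $F'(x)=P(F(x))$. This class was proposed by Argyros and George (2014). For Lipschitz $P$ we find the exact order of the worst-case error in terms of the noise level $\delta$. Under a Hölder source condition of exponent $p$ it is $\delta^{p/(p+1)}$ for $p<1/2$, $\delta^{1/3}\ln(1/\delta)$ for $p=1/2$, and $\delta^{1/3}\ln^{2/3}(1/\delta)$ for $1/2<p\le1$. If $F'(x_0)$ is self-adjoint, the two logarithmic powers drop to $1/3$ and $0$, and we treat general source functions. For $P$ with a given concave modulus of continuity, convergence is uniform over the class if and only if the modulus satisfies Osgood's condition.

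*Keywords:* Lavrentiev regularization, monotone operator, source condition, lower bound, Osgood condition.

## 1. Introduction

Let $X$ be a real Hilbert space and let $U=U(x_0,r)$ be the open ball with center $x_0$ and radius $r$. We are concerned with the ill-posed equation

$$F(x)=y, \tag{1.1}$$

where $F:U\to X$ is monotone, that is, $\langle F(x)-F(z),x-z\rangle\ge0$ for $x,z\in U$. The equation has a solution $\hat x$, and the data $y^\delta$ satisfy $\|y-y^\delta\|\le\delta$. Lavrentiev's method approximates $\hat x$ by the solution $x_\alpha^\delta$ of

$$F(x)+\alpha(x-x_0)=y^\delta,\qquad \alpha>0. \tag{1.2}$$

Tautenhahn [12] and Mahale and Nair [7] obtained order optimal rates under a Lipschitz-type range condition on $F'$. In [1], Argyros and George replaced it by the center-type condition

$$[F'(x_0)-F'(u)]h=F'(u)\phi(u,h),\qquad \|\phi(u,h)\|\le K_0\|u-x_0\|\,\|h\|, \tag{1.3}$$

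and used the source condition $\hat x-x_0=\varphi(F'(x_0))v$. Their estimates require $K_0\|\hat x-x_0\|<2/9$ and some resolvent bounds. For $\varphi(\lambda)=\lambda^p$, $0<p\le1$, they give the rate $\delta^{p/(p+1)}$. In [1, Remark 4.6] they propose to realize these results for operators satisfying

$$F'(x)=P(F(x)) \tag{1.4}$$

with a known continuous map $P$, from which $K_0$ is to be computed.

We determine how far this proposal can be carried. In infinite dimensions no constant $K_0$ need exist, so the question is what (1.4) gives by itself. Let $P$ be Lipschitz, $\varphi(\lambda)=E\lambda^p$ and $\ell=\ln(1/\delta)$. Under Assumptions 2.1 and 2.2 below, the worst-case error with the best parameter $\alpha$ has exactly the following order.

| | $0<p<1/2$ | $p=1/2$ | $1/2<p\le1$ |
|---|---|---|---|
| $F'(x_0)$ self-adjoint | $\delta^{p/(p+1)}$ | $\delta^{1/3}\ell^{1/3}$ | $\delta^{1/3}$ |
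| $F'(x_0)$ arbitrary | $\delta^{p/(p+1)}$ | $\delta^{1/3}\ell$ | $\delta^{1/3}\ell^{2/3}$ |

Thus the rate of [1] survives for $p<1/2$ and for no other exponent. The upper bounds need no smallness of the Lipschitz constant, and Tautenhahn's discrepancy principle attains them. The lower bounds hold for smooth injective operators with arbitrarily small Lipschitz constant. If $P$ is only Hölder continuous with exponent less than one, no method converges uniformly over the class.

The Lipschitz case of (1.4) is locally equivalent to the two-point form of the nonlinearity condition of Hanke, Neubauer and Scherzer [3] (Proposition 2.3). So the table also gives the exact rates of Lavrentiev's method under that condition.

The closest earlier work concerns adjoint source conditions. For linear problems, Plato, Mathé and Hofmann [10] derived the threshold $p=1/2$ from Kato's theorem [5], and Neubauer [8] improved the estimate at $p=1/2$ and proved the rate $\delta^{1/3}$ for $p>1/2$. For nonlinear problems, $\delta^{1/3}$ appears in [4] under variational source conditions, and in [9] for cocoercive operators under a small adjoint source condition at $\hat x$. The rates of order $\delta^{p/(p+1)}$ in [4] rest on range invariance. We borrow from [10] the idea of using Kato's comparison of an operator with its adjoint. Here the source condition is a direct one, and the nonlinearity forces two such comparisons, both of which turn out to be sharp. We know of no earlier rates for (1.2) under (1.4) alone.

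Section 2 contains the assumptions and auxiliary results, Section 3 the error estimates, and Section 4 the examples that prove the lower bounds.

## 2. Assumptions and preliminary results

Write $A_0=F'(x_0)$, $V=\{u:\|u-x_0\|\le3r/4\}$, and $T+t$ for $T+tI$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$.

**Assumption 2.1.** $F:U\to X$ is monotone and Fréchet differentiable, $\|A_0\|\le1$, and for a modulus $\omega$,

$$\|F'(x)-F'(z)\|\le\omega(\|F(x)-F(z)\|),\qquad x,z\in U. \tag{2.1}$$

Condition (2.1) says that (1.4) holds with a map $P:F(U)\to\mathcal L(X)$ of modulus $\omega$. The *Lipschitz case* is $\omega(s)=Ls$. The bound on $A_0$ is a normalization.

**Assumption 2.2.** $\|\hat x-x_0\|\le r/2$, and $\hat x-x_0=\varphi(A_0)v$ with $\|v\|\le1$, in one of two cases.

- *Case $k=0$.* $A_0$ is self-adjoint, and $\varphi$ is continuous and strictly increasing on $[0,1]$ with $\varphi(0)=0$.
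- *Case $k=1$.* $A_0$ is arbitrary, and $\varphi(\lambda)=E\lambda^p$ with $E>0$ and $0<p\le1$.

As usual, $A_0^p=\frac{\sin\pi p}{\pi}\int_0^\infty s^{p-1}A_0(A_0+s)^{-1}ds$ for $p<1$. Set $\varphi(t)=\varphi(1)$ for $t>1$ and define

$$\Phi(\alpha)=\Big(\int_1^\infty\varphi(\alpha s)^2(1+\ln s)^{2k}\,\frac{ds}{s^2}\Big)^{1/2}. \tag{2.2}$$

This function is bounded, continuous and nondecreasing, and it tends to $0$ as $\alpha\to0$. For $\varphi(\lambda)=E\lambda^p$ and $\alpha\le1$, integration gives

$$\Phi(\alpha)\asymp\begin{cases}\alpha^p,&p<1/2,\\ \alpha^{1/2}\ln^{k+1/2}(e/\alpha),&p=1/2,\\ \alpha^{1/2}\ln^{k}(e/\alpha),&p>1/2.\end{cases} \tag{2.3}$$

Let $\alpha_\delta$ be the solution of $\alpha\Phi(\alpha)=\delta$. The entries of the table are the orders of $\Phi(\alpha_\delta)$.

**Proposition 2.3.** *Let $F$ be continuously differentiable on $U$.*

*(1) If (2.1) holds with $\omega(s)=Ls$, then for $x,z\in U$ and $h\in X$,*
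$$\|[F'(x)-F'(z)]h\|\le(e^{L\|x-z\|}-1)\|F'(z)h\|.$$

*(2) If $\|[F'(x)-F'(z)]h\|\le K\|x-z\|\,\|F'(z)h\|$ for all $x,z,h$, and $2Kr<1$, then (2.1) holds with $\omega(s)=Ks/(1-2Kr)$.*

*Proof.* Put $z_\tau=z+\tau(x-z)$ and, for small $s>0$, $\Delta(\tau)=F(z_\tau+sh)-F(z_\tau)$. Then

$$\Delta'(\tau)=[F'(z_\tau+sh)-F'(z_\tau)](x-z). \tag{2.4}$$

In (1), $\|\Delta'\|\le L\|x-z\|\,\|\Delta\|$. Gronwall's lemma gives $\|\Delta(1)-\Delta(0)\|\le(e^{L\|x-z\|}-1)\|\Delta(0)\|$.

In (2), $\|\Delta'(\tau)\|\le Ks\|h\|\,\|F'(z_\tau)(x-z)\|$. Integration along the segment gives
$$\|F(x)-F(z)-F'(z_\tau)(x-z)\|\le2Kr\|F'(z_\tau)(x-z)\|.$$
Hence $\|\Delta(1)-\Delta(0)\|\le Ks\|h\|\,\|F(x)-F(z)\|/(1-2Kr)$.

In both cases divide by $s$ and let $s\to0$. □

A bounded linear operator $T$ is *accretive* if $\langle Th,h\rangle\ge0$ for all $h$. Every $F'(u)$ is accretive. For such $T$, the expression $|h|_T=\langle Th,h\rangle^{1/2}$ is a seminorm, and $|h|_T=|h|_{T^*}$. Expanding the square shows that for $t>0$,

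$$\max\{t\|h\|,\ \|Th\|,\ \|(T-t)h\|,\ 2\sqrt t\,|h|_T\}\le\|(T+t)h\|. \tag{2.5}$$

For $w\in X$ put
$$b_T(t,w)=\|t(T+t)^{-1}w\|.$$
We omit $w$ when it is fixed. The operators $(T+t)^{-1}$ and $T(T+t)^{-1}$ are accretive, so differentiation shows that $b_T(t)$ is nondecreasing and $b_T(t)/t$ is nonincreasing. We use the average

$$\mathcal Hf(\alpha)=\frac{\sqrt\alpha}2\int_\alpha^\infty f(t)\,t^{-3/2}dt=\frac12\int_1^\infty f(\alpha s)\,s^{-3/2}ds.$$

The next lemma is a resolvent form of Kato's comparison [5].

**Lemma 2.4.** *If $T$ is accretive, then $b_T\le2\mathcal Hb_{T^*}$ for every $w$.*

*Proof.* Let $u_t=(T^*+t)^{-1}w$. Then $u_\alpha=\int_\alpha^\infty(T^*+t)^{-1}u_t\,dt$, so (2.5) gives
$$|u_\alpha|_T\le\int_\alpha^\infty\frac{\|u_t\|}{2\sqrt t}\,dt=\alpha^{-1/2}\mathcal Hb_{T^*}(\alpha).$$
Let $\|z\|=1$ and $h=(T^*+\alpha)^{-1}z$. By (2.5), $\|(\alpha-T^*)h\|\le1$ and $|h|_T\le1/(2\sqrt\alpha)$. Therefore
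$$\begin{aligned}\langle(T+\alpha)^{-1}w,z\rangle&=\langle(T^*+\alpha)u_\alpha,h\rangle\\&=\langle u_\alpha,(\alpha-T^*)h\rangle+\langle u_\alpha,(T+T^*)h\rangle\le\|u_\alpha\|+2|u_\alpha|_T|h|_T.\end{aligned}$$
Multiplying by $\alpha$ gives $b_T\le b_{T^*}+\mathcal Hb_{T^*}$. Since $b_{T^*}$ is nondecreasing, $b_{T^*}\le\mathcal Hb_{T^*}$. □

**Lemma 2.5.** *Let $A,B$ be accretive and $s,t>0$. Suppose that $\|Ah\|\le s$ whenever $\|h\|\le1$ and $\|Bh\|\le t$. Then $b_{B^*}(t,w)\le2b_{A^*}(s,w)$ for every $w$.*

*Proof.* For $\|z\|=1$, the vector $h=t(B+t)^{-1}z$ satisfies $\|h\|\le1$ and $\|Bh\|\le t$. Hence
$$\langle t(B^*+t)^{-1}w,z\rangle=\langle(A^*+s)^{-1}w,(A+s)h\rangle\le2s\|(A^*+s)^{-1}w\|.\qquad\square$$

**Lemma 2.6.** *Let $A_0$ be accretive with $\|A_0\|\le1$, and let $w=EA_0^pv$ with $\|v\|\le1$ and $0<p\le1$. Then $b_{A_0}(t)\le Et^p$ and $b_{A_0}(t)\le2E$. If $p=1/2$, then*
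$$\int_0^\infty b_{A_0}(t)^2\,t^{-2}dt\le\pi E^2/2.$$

*Proof.* For $p=1$ the first bound follows from (2.5). Let $p<1$ and complexify $X$. The contraction semigroup $e^{-sA_0}$ has a unitary dilation [11, Chapter I]. Taking Laplace transforms, we get a skew-adjoint operator $G$ on a larger Hilbert space such that $(A_0+s)^{-1}=\Pi(G+s)^{-1}|_X$ for $s>0$, where $\Pi$ is the orthogonal projection onto $X$.

Insert the identity
$$A_0(A_0+s)^{-1}(A_0+t)^{-1}=\frac{t(A_0+t)^{-1}-s(A_0+s)^{-1}}{t-s}$$
in the definition of $A_0^p$. This gives $A_0^p(A_0+t)^{-1}v=\Pi G^p(G+t)^{-1}v$. By the spectral theorem, there is a measure $\nu$ of mass at most $1$ with
$$b_{A_0}(t)^2\le E^2\int_{\mathbb R}\frac{t^2|\lambda|^{2p}}{t^2+\lambda^2}\,d\nu(\lambda).$$
The first and third assertions follow. Finally, $b_{A_0}(t)\le\|w\|\le\|A_0+1\|\,b_{A_0}(1)\le2E$. □

Define
$$\bar b(\alpha)=\sup_{u\in V}b_{F'(u)}(\alpha,\hat x-x_0).$$

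**Proposition 2.7.** *Let Assumptions 2.1 and 2.2 hold and let $\alpha\ge8\delta/r$. Then (1.2) has a unique solution in $U$. It lies in $V$ and satisfies*

$$\|x_\alpha^\delta-\hat x\|\le\bar b(\alpha)+\delta/\alpha. \tag{2.6}$$

*Proof.* Put $f=x_0-\hat x+(y^\delta-y)/\alpha$ and consider
$$F(x)-y+\alpha(x-\hat x)=\tau\alpha f,\qquad0\le\tau\le1.$$
For $\tau=0$ the solution is $\hat x$, and for $\tau=1$ this is (1.2). By strong monotonicity, solutions are unique and Lipschitz in $\tau$, and $\|x-\hat x\|^2\le\tau\langle f,x-\hat x\rangle$. The last inequality gives $\|x-\hat x-f\|\le\|f\|$, whence $\|x-x_0\|\le r/2+2\delta/\alpha\le3r/4$.

The set of $\tau$ for which a solution exists is therefore closed. It is open by the inverse function theorem, so it equals $[0,1]$. Integrating $x'(\tau)=\alpha(F'(x(\tau))+\alpha)^{-1}f$ yields (2.6). □

## 3. Error estimates

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold with $\omega(s)=Ls$. Then $\bar b(\alpha)\le Ce^{Lr}\Phi(\alpha)$ for all $\alpha>0$. Here $C=16$ if $k=0$, and $C$ depends only on $p$ if $k=1$.*

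*Proof.* Let $u\in V$, $B=F'(u)$ and $M=e^{Lr}$. By Proposition 2.3, $\|A_0h\|\le M\|Bh\|$. Lemma 2.5 with $s=Mt$ gives $b_{B^*}(t)\le2b_{A_0^*}(Mt)\le2Mb_{A_0^*}(t)$. By Lemma 2.4, for every $w$,

$$b_B\le4M\,\mathcal Hb_{A_0^*}. \tag{3.1}$$

*Case $k=0$.* Split $v=\sum_{j\ge0}v_j$ according to the spectral intervals $[0,\alpha]$ and $(2^{j-1}\alpha,2^j\alpha]$, $j\ge1$, of $A_0$. Put $w_j=\varphi(A_0)v_j$, so that $\|w_j\|\le\varphi(2^j\alpha)\|v_j\|$.

For $j\ge1$ and $\lambda=2^{j-1}\alpha$ we have $b_{A_0}(t,w_j)\le\min\{1,t/\lambda\}\|w_j\|$. The operator $\mathcal H$ maps $\min\{1,t/\lambda\}$ to a function bounded by $2\sqrt{\alpha/\lambda}$. So (3.1) gives
$$b_B(\alpha,w_j)\le8\sqrt2\,M\,2^{-j/2}\|w_j\|,$$
and this is trivially true for $j=0$. By the triangle and Cauchy–Schwarz inequalities,
$$b_B(\alpha,\hat x-x_0)\le8\sqrt2\,M\Big(\sum_{j\ge0}2^{-j}\varphi(2^j\alpha)^2\Big)^{1/2}\le16M\Phi(\alpha).$$

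*Case $k=1$.* Let $w=\hat x-x_0$. For $\alpha\ge1$ we have $b_B\le\|w\|\le2E\le2\Phi(\alpha)$, so let $\alpha<1$. Apply Lemma 2.4 to $A_0^*$ in (3.1) and change the order of integration:

$$b_B(\alpha)\le8M\mathcal H^2b_{A_0}(\alpha)=2M\sqrt\alpha\int_\alpha^\infty b_{A_0}(t)\ln(t/\alpha)\,t^{-3/2}dt. \tag{3.2}$$

Insert $b_{A_0}(t)\le2E\min\{t,1\}^p$ from Lemma 2.6. The right side is then at most a constant times $ME\alpha^p$ for $p<1/2$, and a constant times $ME\sqrt\alpha\ln(e/\alpha)$ for $p>1/2$.

For $p=1/2$, the integral over $t\ge1$ is at most $8E\ln(e/\alpha)$. By Lemma 2.6 and Cauchy–Schwarz, the integral over $(\alpha,1)$ is at most
$$E\Big(\frac\pi2\int_\alpha^1\ln^2(t/\alpha)\frac{dt}t\Big)^{1/2}\le E\ln^{3/2}(1/\alpha).$$
Comparison with (2.3) finishes the proof. □

The proof used (2.1) only through $\|A_0h\|\le M\|F'(u)h\|$. This is a factorization $A_0=T_uF'(u)$ with $\|T_u\|\le M$, whereas (1.3) has the bounded factor on the right.

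### 3.1. A priori parameter choice

We have $\alpha_\delta\ge8\delta/r$ as soon as $\Phi(\alpha_\delta)\le r/8$. Proposition 2.7 and Theorem 3.1 therefore give the following.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for all sufficiently small $\delta$,*
$$\|x_{\alpha_\delta}^\delta-\hat x\|\le(1+Ce^{Lr})\Phi(\alpha_\delta).$$

If $k=0$ and $\varphi(t)t^{-p}$ is nonincreasing near $0$ for some $p<1/2$, then $\Phi\asymp\varphi$ near $0$. In particular, logarithmic source conditions suffer no loss.

Uniform convergence persists beyond the Lipschitz case.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, with $\omega$ satisfying Osgood's condition $\int_0^1ds/\omega(s)=\infty$. Then for $\alpha=\sqrt\delta$ and small $\delta$, the error is bounded by a quantity that depends only on $\delta,\omega,r,\varphi$ and tends to $0$ with $\delta$.*

*Proof.* For $\varepsilon>0$ define $\rho(\varepsilon)$ by
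$$\int_0^{\rho(\varepsilon)}\frac{ds}{\varepsilon+\omega(s)}=r.$$
The integral diverges at infinity because $\omega$ is concave, so $\rho$ is well defined. Osgood's condition gives $\rho(\varepsilon)\to0$ as $\varepsilon\to0$.

Let $u\in V$, $\|h\|\le1$, $\|F'(u)h\|\le\varepsilon$ and $0\le s\le r/5$. Move a pair of points in two stages. First go from $(u,u)$ to $(u,u+sh)$ with velocity $(0,h)$. Then translate the pair at unit speed to $(x_0,x_0+sh)$. The total time is less than $r$.

The difference $\Delta$ of the two values of $F$ starts at $0$. By (2.1) in the first stage and (2.4) in the second, it satisfies $\|\Delta'\|\le\varepsilon+\omega(\|\Delta\|)$. Hence $\|F(x_0+sh)-F(x_0)\|\le\rho(\varepsilon)$. Integrating $F'(x_0+sh)h$ over $0\le s\le r/5$ and using (2.1) again, we obtain
$$\|A_0h\|\le\Psi(\varepsilon):=5\rho(\varepsilon)/r+\omega(\rho(\varepsilon)).$$

Lemmas 2.4 and 2.5 now give $\bar b\le8\mathcal H[(\mathcal Hb_{A_0})\circ\Psi]$. The function $b_{A_0}(t,\hat x-x_0)$ is at most $\sup_\lambda t\varphi(\lambda)/(t+\lambda)$ if $k=0$, and at most $2\varphi(t)$ if $k=1$. Both majorants are bounded and tend to $0$ with $t$. By dominated convergence, $\bar b(\alpha)\to0$ uniformly over the class. Now apply (2.6). □

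### 3.2. A posteriori parameter choice

Write $x_\alpha=x_\alpha^\delta$ and $A_\alpha=F'(x_\alpha^\delta)$. Tautenhahn's rule [12], also used in [1, 7], chooses $\alpha$ such that

$$\mathcal D(\alpha):=\|\alpha(A_\alpha+\alpha)^{-1}[F(x_\alpha)-y^\delta]\|=c\delta. \tag{3.3}$$

**Theorem 3.4.** *Let the assumptions of Theorem 3.1 hold and let $c>1$. If $\delta$ is sufficiently small and $\|F(x_0)-y^\delta\|>c\delta$, then (3.3) has a root $\alpha\ge8\delta/r$. Every such root satisfies*
$$\|x_\alpha^\delta-\hat x\|\le C'\Phi(\alpha_\delta),$$
*where $C'$ depends only on $c$, $Lr$ and the constant $C$ of Theorem 3.1.*

*Proof.* Since $F(x_\alpha)-y^\delta=\alpha(x_0-x_\alpha)$, estimate (2.6) gives

$$\mathcal D(\alpha)\le\alpha\big(\bar b(\alpha)+\|x_\alpha-\hat x\|\big)\le2\alpha\bar b(\alpha)+\delta. \tag{3.4}$$

Thus $\mathcal D(8\delta/r)<c\delta$ for small $\delta$. The function $\mathcal D$ is continuous and tends to $\|F(x_0)-y^\delta\|$ as $\alpha\to\infty$, so a root exists.

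If a root satisfies $\alpha\le\alpha_\delta$, then (3.4) gives $\delta/\alpha\le2\bar b(\alpha)/(c-1)$. The claim follows from (2.6) and Theorem 3.1.

Let $\alpha>\alpha_\delta$, $h=x_0-x_\alpha$ and $\alpha_\delta\le\gamma\le\alpha$. By (1.2) and (2.1),
$$\|A_\gamma-A_\alpha\|\le L\|F(x_\gamma)-F(x_\alpha)\|\le2Lr\alpha.$$
The monotonicity of $b_{A_\gamma}$ and the resolvent identity give
$$b_{A_\gamma}(\gamma,h)\le b_{A_\gamma}(\alpha,h)\le(1+2Lr)\,b_{A_\alpha}(\alpha,h)=(1+2Lr)c\delta/\alpha.$$
Put $\xi(\gamma)=\gamma(x_\gamma-x_\alpha)$. From $dx_\gamma/d\gamma=(A_\gamma+\gamma)^{-1}(x_0-x_\gamma)$ we get
$$\xi'=\gamma^{-1}A_\gamma(A_\gamma+\gamma)^{-1}\xi+\gamma(A_\gamma+\gamma)^{-1}h.$$
The operator in the first term is accretive, so $\langle\xi',\xi\rangle\ge-(1+2Lr)c\delta\|\xi\|/\alpha$. Since $\xi(\alpha)=0$, it follows that $\|\xi(\alpha_\delta)\|\le(1+2Lr)c\delta$. That is, $\|x_\alpha-x_{\alpha_\delta}\|\le(1+2Lr)c\,\Phi(\alpha_\delta)$. Theorem 3.2 finishes the proof. □

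## 4. Examples and lower bounds

In this section $x_0=0$. The first example shows the basic obstruction for a globally monotone operator.

**Example 4.1.** Let $X=\mathbb R\times L^2(0,1)$, $(Jz)(s)=\int_0^sz$, and
$$F(t,z)=(t,\ 1-\cos t+Jz).$$
The quadratic form of $F'(t,z)$ at $(\tau,h)$ is $\tau^2+\tau\sin t\int_0^1h+\frac12(\int_0^1h)^2\ge0$, so $F$ is monotone on $X$. It satisfies (2.1) with $\omega(s)=s$.

The solution $\hat x=(\hat t,0)$, $0<\hat t<\pi$, is an eigenvector of $A_0$ with eigenvalue $1$, so it lies in the range of every power of $A_0$. For exact data, (1.2) gives
$$t_\alpha=\frac{\hat t}{1+\alpha},\qquad z_\alpha(s)=\frac{\cos t_\alpha-\cos\hat t}{\alpha}\,e^{-s/\alpha}.$$
The error is therefore of order $\sqrt\alpha$ rather than $\alpha$.

To capture the logarithms, we let the derivative pass from one triangular operator with rank-one real part to another.

**Example 4.2.** Fix $r,L,\varphi,k$, and let $0<q\le1/10$. On $\ell^2$, with basis $e_1,e_2,\dots$, define
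$$De_n=d_ne_n,\qquad d_n=q^{2n},\qquad Se_n=e_{n+1},\qquad\Theta=(I+qS)(I-qS)^{-1}.$$
Then $\|\Theta^{\pm1}-I\|\le3q$. The operators $T_\pm=\Theta^{\pm1}D$ are lower triangular, with diagonal entries $q^{2n}$ and entries $2(\pm q)^{m+n}$ for $m>n$. Consequently
$$\langle T_\pm h,h\rangle=\Big(\sum_n(\pm q)^nh_n\Big)^2\ge0.$$
Put $C_\pm=(I+T_\pm/q)^{-1}T_\pm$. On $H=\ell^2\oplus\ell^2$ let
$$\mathbf D=D\oplus D,\qquad B=C_+\oplus D,\qquad A=\begin{cases}D\oplus D,&k=0,\\C_-\oplus D,&k=1.\end{cases}$$

Let $\hat t=\min\{\varphi(1)/2,r/4\}$. Fix a smooth function $\theta:\mathbb R\to[0,\pi/2]$, independent of $q$, that equals $0$ for $t\le\hat t/4$ and $\pi/2$ for $t\ge\hat t/2$. With $g=\sin^2\theta$, define on the ball $U(0,r)$ of $X=\mathbb R\times H$

$$F(t,z)=(t,B_tz),\qquad B_t=(1-g(t))A+g(t)B. \tag{4.1}$$

This operator is smooth, its derivatives $F'(x)$ are compact, and $A_0=1\oplus A$.

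**Lemma 4.3.** *For sufficiently small $q$, the operator (4.1) is injective and satisfies Assumption 2.1 with $\omega(s)=Ls$. Moreover, there is $C_1$ such that $\|A_0(x-\tilde x)\|\le C_1\|F(x)-F(\tilde x)\|$ on $U$.*

*Proof.* If $h=(I+T_\pm/q)f$, then $C_\pm h=T_\pm f$, and so $\langle C_\pm h,h\rangle\ge\|C_\pm h\|^2/q$. Equivalently, $I-2C_\pm/q$ is a contraction. Its adjoint is then a contraction too, and hence $\|C_\pm^*h\|^2\le q\langle C_\pm h,h\rangle$. The same inequality holds for $D$. Thus $\|A^*h\|\le\sqrt q\,|h|_A$ and $\|B^*h\|\le\sqrt q\,|h|_B$.

The derivative is
$$F'(t,z)(\tau,h)=\big(\tau,\ \tau g'(t)(B-A)z+B_th\big).$$
Since $|h|_{B_t}^2=\cos^2\theta\,|h|_A^2+\sin^2\theta\,|h|_B^2$, the Cauchy–Schwarz inequality gives
$$|g'\langle(B-A)z,h\rangle|\le2|\theta'|r\sqrt q\,\sin\theta\cos\theta\,(|h|_A+|h|_B)\le2|\theta'|r\sqrt q\,|h|_{B_t}.$$
If $qr^2\max|\theta'|^2\le1$, the quadratic form of $F'(t,z)$ is at least $(|\tau|-|h|_{B_t})^2$. So $F$ is monotone.

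Next, $\|T_\pm/q\|\le2q$. Hence $A=(I+R_A)\mathbf D$ and $B=(I+R_B)\mathbf D$ with $\|R_A\|,\|R_B\|\le5q\le1/2$. Let $d=\|F(t,z)-F(\tilde t,\tilde z)\|$. With constants independent of $q$, we have $|t-\tilde t|\le d$, $\|B_t-B_{\tilde t}\|=O(qd)$ and
$$\tfrac12\|\mathbf D(z-\tilde z)\|\le\|B_t(z-\tilde z)\|\le d+r\|B_t-B_{\tilde t}\|=O(d).$$
This proves injectivity and the last assertion. Since $B-A=(R_B-R_A)\mathbf D$, it also gives
$$\|g'(t)(B-A)z-g'(\tilde t)(B-A)\tilde z\|=O(qd).$$
Therefore $\|F'(t,z)-F'(\tilde t,\tilde z)\|=O(qd)$, which is at most $Ld$ for small $q$. □

We need Kato's form of the Heinz inequality [6]. Let $T_1,T_2$ be bounded accretive operators, let $Q$ be bounded, and suppose $\|T_2Qh\|\le M\|T_1h\|$ for all $h$. Then for $0<p\le1$,
$$\|T_2^pQh\|\le c_1\|T_1^ph\|,$$
where $c_1$ depends only on $p$, $M$ and $\|Q\|$.

**Theorem 4.4.** *Let $r,L>0$, let $\varphi$ and $k$ be as in Assumption 2.2, and let $F$ be the operator of Lemma 4.3. There is $c_0>0$ with the following property. For every sufficiently small $\delta$ there are $\hat x$ satisfying Assumption 2.2 and $y^\delta$ with $\|F(\hat x)-y^\delta\|=\delta$ such that, for every $\alpha>0$, any solution $x_\alpha^\delta\in U$ of (1.2) satisfies*
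$$\|x_\alpha^\delta-\hat x\|\ge c_0\Phi(\alpha_\delta).$$

*Proof.* We take
$$\hat x=(\hat t,w,0),\qquad w=\eta\,\Theta^{-k}\varphi(D)\zeta,\qquad\|\zeta\|\le1,$$
where $\eta>0$ is a small constant and $\zeta$ is chosen below.

*The source condition.* For $k=0$, Assumption 2.2 is immediate when $\eta$ is small. For $k=1$, the identity $\Theta^{-1}D=C_-(I+T_-/q)$ gives $\|D(\Theta^{-1})^*h\|\le2\|C_-^*h\|$. By Kato's inequality,
$$\|D^p(\Theta^{-1})^*h\|\le c_1\|(C_-^p)^*h\|.$$
By Douglas's lemma [2], $\Theta^{-1}D^p=C_-^pW$ with $\|W\|\le c_1$. Thus $w=EC_-^p(\eta W\zeta)$, and Assumption 2.2 holds for a small $\eta$ independent of $\zeta$.

*The error.* For small $\delta$ choose $N\ge2$ with $d_N\le\alpha_\delta<d_{N-1}$, and put
$$y^\delta=F(\hat x)+(0,0,\delta e_N).$$
Let $(t,z_1,z_2)$ solve (1.2). Then $t=\hat t/(1+\alpha)$. If $\alpha>1$, the error is at least $\hat t/2$, which suffices because $\Phi$ is bounded. If $\alpha\le1$, then $B_t=B_{\hat t}=B$, and
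$$w-z_1=\alpha(C_++\alpha)^{-1}w,\qquad z_2=\frac{\delta}{d_N+\alpha}\,e_N.$$
For $\alpha\le\alpha_\delta$ this gives $\|z_2\|\ge\delta/(2\alpha_\delta)=\Phi(\alpha_\delta)/2$.

It remains to treat $\alpha_\delta<\alpha\le1$. With $h=(C_++\alpha)^{-1}w$ we have
$$\Theta^{-1}w=\alpha\Theta^{-1}h+D(I+T_+/q)^{-1}h.$$
Taking the $N$-th coordinate,

$$|\langle\Theta^{-1}w,e_N\rangle|\le(2\alpha+d_N)\|h\|\le3\|w-z_1\|. \tag{4.2}$$

Now $\Theta^{-1-k}=\sum_{j\ge0}m_j(-q)^jS^j$. Here $m_0=1$, and for $j\ge1$ we have $m_j=2$ if $k=0$ and $m_j=4j$ if $k=1$. In both cases $m_j\ge(1+j)^k$. Moreover,

$$\langle\Theta^{-1}w,e_N\rangle=\eta\sum_{j=0}^{N-1}m_j(-q)^j\varphi(d_{N-j})\zeta_{N-j}. \tag{4.3}$$

Choose the unit vector $\zeta$ that maximizes (4.3). It does not depend on $\alpha$, and it gives

$$|\langle\Theta^{-1}w,e_N\rangle|^2\ge\eta^2\sum_{j=0}^{N-1}(1+j)^{2k}q^{2j}\varphi(d_{N-j})^2. \tag{4.4}$$

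On the other hand, split the integral (2.2) at the points $q^{-2i}$, $i\ge0$. Writing $d_n=q^{2n}$ for all integers $n$, we get
$$\Phi(\alpha_\delta)^2\le\Phi(d_{N-1})^2\le C_q\sum_{j\ge2}(1+j)^{2k}q^{2j}\varphi(d_{N-j})^2.$$
For $j\ge N$ we have $\varphi(d_{N-j})=\varphi(1)$. The sum of these terms is at most a constant, depending on $q$ and $\varphi$, times the term $j=N-1$ of (4.4). So the right side of (4.4) is at least a constant times $\Phi(\alpha_\delta)^2$, and (4.2) finishes the proof. □

Theorems 3.2 and 4.4 show that the worst-case error has the exact order $\Phi(\alpha_\delta)$. This proves the table of Section 1.

**Remark 4.5.** (1) For $\varphi(\lambda)=E\lambda^p$ with $p>1/2$, the single term $j=N-1$ of (4.3) already has the order $\Phi(\alpha_\delta)$. So the fixed solution given by $\zeta=e_1$ works for all small $\delta$.

(2) For $\zeta=e_1$ the vector $\hat x$ lies in the range of $A_0$. By (4.3), $\Theta^{-1}w$ is not in the range of $D$, so $\hat x$ is not in the range of $F'(\hat x)=1\oplus B$. Hence (1.3) fails for every $K_0$.

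(3) The loss is caused by the method. Let $\varphi(\lambda)=E\lambda^p$ with $p\le1$, and let $h$ be the difference of two elements that satisfy Assumption 2.2 and fit the same data up to $\delta$. By Lemmas 2.6 and 4.3,
$$\|h\|\le b_{A_0}(t,h)+\|A_0h\|/t\le2Et^p+2C_1\delta/t\qquad(t>0).$$
For the operator (4.1), any such element therefore approximates $\hat x$ to order $\delta^{p/(p+1)}$.

Our last example shows that Osgood's condition cannot be weakened in Theorem 3.3.

**Theorem 4.6.** *Let $\omega$ be a modulus with $\int_0^1ds/\omega(s)<\infty$, let $r>0$, and let $\varphi$ be as in Assumption 2.2. There are an injective $F$ satisfying Assumption 2.1, with $A_0$ self-adjoint, and a number $\eta>0$ with the following property. For every $\delta>0$ and every reconstruction method, the error is at least $\eta$ for some $\hat x$ satisfying Assumption 2.2 and some $y^\delta$ with $\|F(\hat x)-y^\delta\|\le\delta$.*

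*Proof.* Let $0<\kappa\le\min\{1,1/(2r)\}$ and $\sigma(s)=\kappa\min\{\omega(s),\sqrt s\}$. This is a modulus, and $1/\sigma$ is integrable at $0$. Define $\mu(t)=0$ for $t\le0$, and $\int_0^{\mu(t)}ds/\sigma(s)=t$ for $t>0$. Then $\mu\in C^1$, $\mu'=\sigma(\mu)$, and $0<\mu(t)\le\kappa^2t^2/4$ for $t>0$.

With $\hat t=\min\{\varphi(1)/2,r/4\}$, put $\lambda(t)=\mu(\hat t-t)$. For $|t|<r$,
$$\lambda\le\kappa^2r^2\le\tfrac14,\qquad|\lambda'|=\sigma(\lambda)\le\kappa\sqrt\lambda\le\kappa^2r.$$
On the ball $U(0,r)$ of $\mathbb R\times\ell^2$ define
$$F(t,z)=(t,(\lambda(t)+D)z),\qquad De_n=4^{-n}e_n.$$
This map is injective, and $A_0=1\oplus(\lambda(0)+D)$ is self-adjoint with norm $1$. The quadratic form of $F'(t,z)$ is at least $\tau^2-\kappa r\sqrt\lambda\,|\tau|\,\|h\|+\lambda\|h\|^2\ge0$, so $F$ is monotone.

To check (2.1), let $d=\|F(t,z)-F(\tilde t,\tilde z)\|>0$, $\lambda=\lambda(t)$ and $\tilde\lambda=\lambda(\tilde t)$. Then $|\lambda-\tilde\lambda|\le\kappa^2rd\le d$ and
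$$\lambda\|z-\tilde z\|\le\|(\lambda+D)(z-\tilde z)\|\le d+r|\lambda-\tilde\lambda|\le2d.$$
If $\lambda\le d$, then $\sigma(\lambda)\|z-\tilde z\|\le2r\sigma(d)$. If $\lambda>d$, concavity gives $\sigma(\lambda)\|z-\tilde z\|\le2d\sigma(\lambda)/\lambda\le2\sigma(d)$. Since $\sigma$ is subadditive,
$$\|\sigma(\lambda)z-\sigma(\tilde\lambda)\tilde z\|\le(3r+2)\sigma(d)\le(3r+2)\kappa\,\omega(d).$$
Concavity of $\omega$ and $|t-\tilde t|\le\min\{d,2r\}$ also give
$$|\lambda-\tilde\lambda|\le\kappa^2r|t-\tilde t|\le2\kappa^2r^2\,\omega(d)/\omega(2r).$$
The sum of these two bounds dominates $\|F'(t,z)-F'(\tilde t,\tilde z)\|$. So (2.1) holds for small $\kappa$.

Let $\eta=\min\{\varphi(\lambda(0))/2,r/4\}>0$. For every $n$, both points $\hat x_\pm=(\hat t,\pm\eta e_n)$ satisfy Assumption 2.2. Since $\lambda(\hat t)=0$, their images are $(\hat t,\pm\eta4^{-n}e_n)$. For large $n$ both images lie within $\delta$ of $y^\delta=(\hat t,0)$. Any reconstruction from $y^\delta$ is at distance at least $\eta$ from one of $\hat x_\pm$. □
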